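# The Self-Avoiding Walk Bound on the Worst-Case Error of Belief Propagation Is Tight up to the Square Root of Its Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ihler (2007) bounds the error of belief propagation (BP) in a positive, discrete, pairwise Markov random field using only the graph and the strengths of its potentials. We show how far such a bound can be improved. Let $\varepsilon_0$ be Ihler's guarantee in total variation, and let $L$ be the depth of the self-avoiding walk tree on which it is computed. For every graph, node and assignment of strengths, we construct an attractive binary model with those strengths on which BP errs by at least $\varepsilon_0/(12\sqrt L)$. Under a standard contraction condition with a fixed rate, $L$ can be replaced by $O(\log(2/\varepsilon_0))$. Two families of graphs show that the square root is the right order. On one, no model over any finite alphabets has fixed-point error above $O(\varepsilon_0/\sqrt L)$. On the other, this holds for binary models, while four-state variables attain Ihler's bound up to a constant.

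## 1 INTRODUCTION

Belief propagation (Pearl, 1988) computes exact marginals on trees and is routinely used as an approximation on graphs with cycles. A general guarantee for this approximation is due to Ihler (2007). It reduces each potential to one number, its strength, and runs a scalar recursion on the tree of self-avoiding walks from the node of interest. Ihler suggested that the result might admit significant strengthening, pointing to its weakness relative to what is known for binary variables.

There is reason to expect slack. The recursion lets an adversary control every cycle-closing leaf of the tree separately. There can be exponentially many such leaves, and an actual model must drive all of them with one potential per edge. Moreover, the potentials for which the recursion is exact on a tree are those of the symmetric Ising model, and on that model BP started from uniform messages makes no error in any node marginal.

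In this paper we show that the slack is small on every graph. Fix a graph, a node and the strengths. Let $\mathrm{Err}$ be the worst total variation error of a BP fixed point over all positive pairwise models with at most those strengths, and let $\mathrm{Err}_2$ be the same for binary models. Thus $\mathrm{Err}$ is the best possible bound that uses Ihler's input. We prove the first inequality in

$$\frac{\varepsilon_0}{12\sqrt L}\;\le\;\mathrm{Err}_2\;\le\;\mathrm{Err}\;\le\;\varepsilon_0 ,$$

where $L$ is at most the number of nodes. No assumption on degree, girth or convergence is needed. If the strengths at each node sum to at most a fixed $\alpha<1$, the loss is only $O(\sqrt{\log(2/\varepsilon_0)})$. We then show that each of the other two inequalities can lose a factor of order $\sqrt L$, even on bounded-degree graphs where BP converges geometrically. The largest possible improvement of Ihler's bound is therefore $\Theta(\sqrt L)$. The largest ratio between multinomial and binary worst-case errors has the same order.

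Sections 2 and 3 fix notation and recall the upper bound. Section 4 proves the lower bound. Section 5 analyzes chains that transmit information at nearly the maximal rate, and Section 6 uses them to build the two examples. Section 7 compares the results with earlier work.

## 2 GRAPHICAL MODELS

Let $G=(V,E)$ be a finite, simple, connected graph containing a cycle, and let $\Gamma_u$ be the set of neighbors of $u$. A *model* on $G$ is a distribution

$$p(\mathbf x)\propto\prod_{u\in V}\phi_u(x_u)\prod_{uw\in E}\psi_{uw}(x_u,x_w)$$

with finite alphabets and strictly positive potentials. We write $p_v$ for the marginal at $v$, and $\|P-Q\|_{\rm TV}=\max_A|P(A)-Q(A)|$.

Following Ihler et al. (2005), define the dynamic range of a positive function of one or two variables by

$$d(e)^2=\max_{x,x'}\frac{e(x)}{e(x')},\qquad d(\psi)^4=\max_{x,x',y,y'}\frac{\psi(x,y)\psi(x',y')}{\psi(x,y')\psi(x',y)}.$$

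We measure the *strength* of $\psi$ by the equivalent quantity $(d(\psi)^2-1)/(d(\psi)^2+1)$. For spins $\sigma,\sigma'\in\{\pm1\}$, the potential $1+t\sigma\sigma'$ has strength $t$. Absorbing the $\phi_u$ into the edges leaves all strengths unchanged.

### 2.1 BELIEF PROPAGATION

BP updates its messages and forms beliefs by

$$m_{uw}(x_w)\propto\sum_{x_u}\psi_{uw}(x_u,x_w)\phi_u(x_u)\prod_{k\in\Gamma_u\setminus w}m_{ku}(x_u),\qquad M_u\propto\phi_u\prod_{k\in\Gamma_u}m_{ku}.$$

At a fixed point, let $\Psi_{uw}\propto\psi_{uw}/(m_{wu}m_{uw})$, scaled so that $M_uM_w\Psi_{uw}$ sums to one. This gives the reparameterization of Wainwright et al. (2003):

$$p(\mathbf x)\propto\prod_uM_u(x_u)\prod_{uw}\Psi_{uw}(x_u,x_w),\qquad \Psi_{uw}=1+K_{uw}. \tag{1}$$

The potential $\Psi_{uw}$ has the same strength as $\psi_{uw}$. The fixed-point equations say that $K_{uw}$ is *centered*: averaging either argument under its belief gives zero.

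Write $d=d(\Psi)$. Averaging $\Psi(x,y)\Psi(x',y')\le d^4\Psi(x,y')\Psi(x',y)$ and its reverse counterpart over $x',y'$ gives $d^{-4}\le\Psi\le d^4$. If the strength is at most $t\le1/3$, it follows that

$$\tfrac14\le\Psi\le4,\qquad |K|\le\frac{4t}{(1-t)^2}\le 9t. \tag{2}$$

Fix a node $v$ and numbers $\mathbf t=(t_e)\in(0,1)^E$. Call a model *admissible* if each $\psi_e$ has strength at most $t_e$. Define

$$\mathrm{Err}=\sup\|p_v-M_v\|_{\rm TV},$$

where the supremum is over admissible models and their BP fixed points. Restricting to binary models defines $\mathrm{Err}_2$.

We sometimes use the contraction condition

$$\sum_{w\in\Gamma_u}t_{uw}\le\alpha<1\quad\text{for all }u. \tag{3}$$

Under (3), BP converges geometrically to a unique fixed point from any initialization (Ihler et al., 2005; Mooij and Kappen, 2007).

### 2.2 CONTRACTION

The last assertion of the next lemma is standard (see, e.g., Li and Yang, 2026, Lemma 2.1). We also need the remainder terms, which describe the cases of near-equality.

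**Lemma 1.** *Let $P,Q$ be positive distributions with $d(P/Q)\le(1+t)/(1-t)$, where $0<t<1$. Put $\pi=(P+Q)/2$ and $\zeta=(P-Q)/(P+Q)$. For every function $g$ with $|g|\le1$,*

$$\mathbb E_\pi(\zeta-tg)^2+t^2\,\mathbb E_\pi(1-g^2)\le 2t^2-t\,(\mathbb E_Pg-\mathbb E_Qg).$$

*In particular, $\|P-Q\|_{\rm TV}\le t$.*

*Proof.* We have $\mathbb E_\pi\zeta=0$. Let $-a\le0\le b$ be the minimum and maximum of $\zeta$. Then

$$d(P/Q)^2=\frac{(1+a)(1+b)}{(1-a)(1-b)}\ge\Big(\frac{1+\sqrt{ab}}{1-\sqrt{ab}}\Big)^2,$$

so $ab\le t^2$. From $\mathbb E_\pi[(b-\zeta)(\zeta+a)]\ge0$ we get $\mathbb E_\pi\zeta^2\le t^2$. Now expand the square and use $2\mathbb E_\pi[\zeta g]=\mathbb E_Pg-\mathbb E_Qg$. The last assertion follows because the left side is nonnegative. □

## 3 TREE EXPANSIONS

### 3.1 SELF-AVOIDING WALK TREES

The nodes of the self-avoiding walk (SAW) tree at $v$ (Weitz, 2006) are the non-backtracking walks $\omega=(w_0,\dots,w_j)$ with $w_0=v$ and $w_0,\dots,w_{j-1}$ distinct. The depth of $\omega$ is $j$, and its children are its one-step extensions $\omega l$ that belong to the tree. We denote the root by $0$.

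If $w_j$ repeats an earlier vertex, then $\omega$ is a *cycle-induced leaf*. Let $S$ be the set of these leaves and let $L\le|V|$ be their largest depth. We write $t(\omega)$ for the product of the $t_e$ along $\omega$.

For $a,b\in[0,1]$, let $a\oplus b=(a+b)/(1+ab)$. This operation is associative and nondecreasing in both arguments. For a walk $\omega$ ending at $k$, define

$$\varepsilon_\omega=\begin{cases}1&\omega\in S,\\ \bigoplus_{\omega l}\,t_{kl}\,\varepsilon_{\omega l}&\text{otherwise,}\end{cases} \tag{4}$$

where $\omega l$ ranges over the children and an empty sum is zero. The substitution $\delta=(1+\varepsilon)/(1-\varepsilon)$ turns (4) into Ihler's recursion $\delta=\prod(d(\psi)^2\delta'+1)/(d(\psi)^2+\delta')$, with dead ends taking the neutral value $\delta=1$.

**Theorem 2** (Ihler, 2007, Theorem 4, at a fixed point and without external forces). *For every admissible model and BP fixed point, $d(p_v/M_v)\le\delta_0=(1+\varepsilon_0)/(1-\varepsilon_0)$.*

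By Lemma 1, this gives $\mathrm{Err}\le\varepsilon_0$. We write $\varepsilon_0(\mathbf t)$ when the strengths vary.

### 3.2 A CAPPED RECURSION

It is easier to work with a piecewise linear majorant of (4). For nonnegative edge weights $\boldsymbol\tau$ and a set $A\subseteq S$, let

$$R_\omega=\begin{cases}1&\omega\in A,\\0&\omega\in S\setminus A,\\ \min\{1,\ \sum_{\omega l}\tau_{kl}R_{\omega l}\}&\text{otherwise,}\end{cases}$$

and write $R(\boldsymbol\tau,A)$ for the value at the root.

**Lemma 3.** *The function $R$ is nondecreasing in both arguments. Moreover:*

*(a) $\varepsilon_0(\mathbf t)\le R(\mathbf t,S)$.*

*(b) $R(\boldsymbol\tau,A\cup A')\le R(\boldsymbol\tau,A)+R(\boldsymbol\tau,A')$.*

*(c) If all leaves in $A$ have depth at most $\ell$ and $0<\theta\le1$, then $R(\theta\boldsymbol\tau,A)\ge\theta^\ell R(\boldsymbol\tau,A)$.*

*(d) If a set $W$ of tree nodes meets every path from the root to $A$, then $R(\mathbf t,A)\le\sum_{\omega\in W}t(\omega)$.*

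*Proof.* Each statement follows by induction towards the root. For (a), use $a\oplus b\le\min\{1,a+b\}$. For (b), use subadditivity of $\min\{1,\cdot\}$. For (c), the inequality $\min\{1,ca\}\ge c\min\{1,a\}$ for $c\le1$ shows that a node at depth $j\le\ell$ retains at least a fraction $\theta^{\ell-j}$ of its value. For (d), use $R_\omega\le1$ on $W$ and drop the caps above $W$. □

## 4 LOWER BOUNDS

We first bound the error from below in any attractive binary model whose beliefs all favor the same state. We then choose such a model to fit prescribed strengths.

### 4.1 ATTRACTIVE BINARY MODELS

Consider a fixed point of a model with $x_u\in\{0,1\}$. Set

$$\beta_u=M_u(1),\qquad z_u=\frac{x_u-\beta_u}{\sqrt{\beta_u(1-\beta_u)}},\qquad \kappa_u=\frac{1-2\beta_u}{\sqrt{\beta_u(1-\beta_u)}}.$$

Since $x_u^2=x_u$,

$$z_u^2=1+\kappa_uz_u. \tag{5}$$

A centered function of two binary variables is a multiple of $z_uz_w$, so $K_{uw}=\tau_{uw}z_uz_w$. The number $\tau_{uw}$ is BP's estimate of the correlation coefficient on that edge. The model is *attractive* when all $\tau_e\ge0$. These are the usual coordinates of the loop series (Chertkov and Chernyak, 2006; Sudderth et al., 2007; Watanabe and Fukumizu, 2009).

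**Theorem 4.** *Suppose an attractive binary model has a BP fixed point with $\beta_u<1/2$ for every $u$, and let $\kappa=\min_u\kappa_u$. Then*

$$p_v(1)-M_v(1)\ \ge\ \frac\kappa4\sqrt{\beta_v(1-\beta_v)}\;R(\boldsymbol\tau,S).$$

*Proof.* For $D\subseteq E$, let $\langle\cdot\rangle_D$ denote expectation under the distribution proportional to

$$\prod_uM_u(x_u)\prod_{uw\in D}(1+\tau_{uw}z_uz_w).$$

By (1), we must show that $\langle z_v\rangle_E\ge\kappa R(\boldsymbol\tau,S)/4$.

*Positivity.* Under $M_u$ the variable $z_u$ has mean zero, so (5) implies that all its moments are nonnegative. Expanding the product over $D$ shows that every monomial in the $z_u$ has nonnegative expectation under $\langle\cdot\rangle_D$. This is the sign property used by Sudderth et al. (2007), an analogue of the first inequality of Griffiths (1967).

*Removing one edge.* Let $Y=2/\kappa+\sum_{u\in U}z_u$ for some set $U$ of vertices. Take $e=kl\in D$, and put $D'=D\setminus e$ and $c=\tau_e\langle z_kz_l\rangle_{D'}\ge0$. By (5) and positivity,

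$$\begin{aligned}(1+c)\langle z_kY\rangle_D&=\langle z_kY\rangle_{D'}+\tau_e\langle z_lY\rangle_{D'}+\tau_e\kappa_k\langle z_kz_lY\rangle_{D'}\\&\ge\langle z_kY\rangle_{D'}+\tau_e\langle z_lY\rangle_{D'}+2c\\&=\langle z_kY\rangle_{D'}+\tau_e\langle z_l(Y+z_k)\rangle_{D'}+c.\end{aligned}$$

In the second line we kept only the constant term of $Y$ in the last summand. Since $(a+c)/(1+c)\ge\min\{1,a\}$, we obtain

$$\langle z_kY\rangle_D\ge\min\big\{1,\ \langle z_kY\rangle_{D'}+\tau_e\langle z_l(Y+z_k)\rangle_{D'}\big\}. \tag{6}$$

Thus one copy of $c$ records in $Y$ that $k$ has been visited, and the other pays for the change of normalization.

*Unrolling.* As in Weitz (2006), we order the edges to distinguish the two directions around a cycle. Fix a total order $\prec$ on $E$. A leaf $(w_0,\dots,w_j)\in S$ with $w_j=w_i$, $i<j$, is *ascending* if its closing edge $w_{j-1}w_i$ comes after the edge $w_iw_{i+1}$. Let $A_\prec$ be the set of ascending leaves.

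For a tree node $\omega=(w_0,\dots,w_j)$, put

$$Y_\omega=\frac2\kappa+\sum_{i<j}z_{w_i}.$$

Obtain $D_\omega$ from $E$ by deleting, for each $i<j$, all edges at $w_i$ that precede or equal $w_iw_{i+1}$. We claim that if $\omega$ is self-avoiding or an ascending leaf, then

$$\langle z_{w_j}Y_\omega\rangle_{D_\omega}\ge R_\omega, \tag{7}$$

where $R_\omega$ is computed from $\boldsymbol\tau$ and $A_\prec$.

At an ascending leaf, $Y_\omega$ contains the term $z_{w_j}$. The left side is therefore at least $\langle z_{w_j}^2\rangle_{D_\omega}$, which is at least $1$ by (5).

Now let $\omega$ be self-avoiding, with endpoint $k=w_j$. List the edges of $D_\omega$ at $k$ as $kl_1\prec\dots\prec kl_r$. This list contains every edge from $k$ to an unvisited vertex, and omits the edge to $w_{j-1}$. It contains an edge to an earlier $w_i$ exactly when the corresponding leaf is ascending. Hence

$$R_\omega=\min\Big\{1,\sum_{a=1}^r\tau_{kl_a}R_{\omega l_a}\Big\}.$$

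Also, $D_\omega\setminus\{kl_1,\dots,kl_a\}=D_{\omega l_a}$ and $Y_\omega+z_k=Y_{\omega l_a}$. Apply (6) to the listed edges in order. The nested minima merge, because $\min\{1,a+\min\{1,b\}\}=\min\{1,a+b\}$ for $a,b\ge0$. Dropping the final nonnegative expectation of $z_kY_\omega$ gives

$$\langle z_kY_\omega\rangle_{D_\omega}\ge\min\Big\{1,\sum_{a=1}^r\tau_{kl_a}\langle z_{l_a}Y_{\omega l_a}\rangle_{D_{\omega l_a}}\Big\}.$$

This proves (7) by induction from the leaves.

At the root, (7) reads $(2/\kappa)\langle z_v\rangle_E\ge R(\boldsymbol\tau,A_\prec)$. Every leaf in $S$ is ascending for either $\prec$ or its reverse. Adding the inequalities for the two orders and applying Lemma 3(b) gives $(4/\kappa)\langle z_v\rangle_E\ge R(\boldsymbol\tau,S)$. □

For example, take a single cycle with all $\beta_u=\beta$, and let $T=\prod_e\tau_e$. The exact error is $(1-2\beta)T/(1+T)$, and the theorem gives $(1-2\beta)\min\{1,2T\}/4$.

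### 4.2 PRESCRIBED STRENGTHS

Theorem 4 requires biased beliefs. At a fixed strength, a bias lowers the correlation on each edge. However, the gain is linear in the bias, while the loss per edge is quadratic.

**Theorem 5.** *Let $G$, $v$ and $\mathbf t$ be arbitrary.*

*(a) $\mathrm{Err}_2\ge\varepsilon_0/(12\sqrt L)$.*

*(b) Suppose that, for every $j\ge0$, the weights $t(\omega)$ at depth $j$ of the SAW tree sum to at most $B\alpha^j$, where $0<\alpha<1$. Condition (3) implies this with $B=1$. Then*

$$\mathrm{Err}_2\ge\frac{\varepsilon_0}{24\sqrt\ell},\qquad \ell=\Big\lceil\frac{\log(2B/\varepsilon_0)}{\log(1/\alpha)}\Big\rceil.$$

*(c) For every $0<\theta<1$, $\mathrm{Err}_2\ge\frac14\sqrt{1-\theta}\;\varepsilon_0(\theta\mathbf t)$.*

*Each bound is witnessed by an attractive binary model with strengths exactly $\mathbf t$, at the fixed point given by uniform messages.*

*Proof.* Fix $\theta\in(0,1)$ and let $\beta=(1-\sqrt{1-\theta})/2$, so that $4\beta(1-\beta)=\theta$. Define $z_u$ using $\beta_u=\beta$, and set

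$$\phi_u(1)=\beta,\qquad\phi_u(0)=1-\beta,\qquad\psi_{uw}=1+\tau_{uw}z_uz_w.$$

Uniform messages are a fixed point, with beliefs $\phi_u$. The off-diagonal entries of $\psi_e$ equal $1-\tau_e$. Its diagonal entries are $1-\tau_e+\tau_e/\beta$ and $1-\tau_e+\tau_e/(1-\beta)$. Therefore

$$d(\psi_e)^4=1+\frac{4\tau_e}{\theta(1-\tau_e)^2}.$$

Strength $t_e$ corresponds to $d^4=1+4t_e/(1-t_e)^2$, and a unique $\tau_e\in(0,t_e)$ achieves it. This value satisfies

$$\tau_e=\theta t_e\frac{(1-\tau_e)^2}{(1-t_e)^2}\ge\theta t_e.$$

Theorem 4 now gives

$$p_v(1)-M_v(1)\ge\tfrac14\sqrt{1-\theta}\;R(\theta\mathbf t,S). \tag{8}$$

With Lemma 3(a), this proves (c).

For an integer $\ell\ge1$, let $S_\ell$ consist of the leaves in $S$ of depth at most $\ell$. Choose $\theta=2\ell/(2\ell+1)$, so that $\theta^\ell\ge e^{-1/2}$. By Lemma 3(c), the right side of (8) is at least

$$\frac{R(\mathbf t,S_\ell)}{4\sqrt{e(2\ell+1)}}\ge\frac{R(\mathbf t,S_\ell)}{12\sqrt\ell}.$$

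Taking $\ell=L$ proves (a). For (b), apply Lemma 3(d) to the nodes at depth $\ell$ to get $R(\mathbf t,S\setminus S_\ell)\le B\alpha^\ell\le\varepsilon_0/2$. Parts (a) and (b) of that lemma then give $R(\mathbf t,S_\ell)\ge\varepsilon_0/2$. □

The error does not depend on starting exactly at a fixed point that may be unstable. In an attractive model, the updates are monotone in the ratios $m(1)/m(0)$. If all initial ratios in our model are at most one, they remain so. The belief $M_v(1)$ then stays at most $\beta$, and the lower bound holds at every iteration.

Part (c) has no dependence on the size of the graph. Along any sequence of rooted graphs with strengths, it shows that $\mathrm{Err}(\theta\mathbf t)\to0$ for all $\theta<1$ if and only if $\varepsilon_0(\theta\mathbf t)\to0$ for all $\theta<1$. In this sense the SAW recursion locates exactly the threshold for worst-case asymptotic correctness of BP.

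The result also transfers to dynamic range when $\delta_0$ is moderate. Lemma 1 gives $\log d(p_v/M_v)\ge2\|p_v-M_v\|_{\rm TV}$. If $\delta_0\le3$, then $\log\delta_0\le2.2\,\varepsilon_0$, and the model in (a) has $\log d(p_v/M_v)\ge(\log\delta_0)/(14\sqrt L)$.

## 5 BOUNDS ALONG A CHAIN

To show that the square root is necessary, we must bound the error of *every* admissible model on a suitable graph. The main tool is that a chain transmitting a signal at nearly the maximal rate must resemble a symmetric Ising chain, whatever its alphabets. From now on, $C$ denotes an absolute constant whose value may change between occurrences.

Let $M_0,\dots,M_n$ be positive distributions, with $n\ge2$. Let $\Psi_i=1+K_i$ be potentials on $(x_i,x_{i+1})$ of strength at most $t=1/3$, with each $K_i$ centered. Then

$$q=\prod_{i=0}^nM_i\prod_{i=0}^{n-1}\Psi_i$$

is a Markov chain with marginals $M_i$. By Lemma 1, taking a conditional expectation across one edge, in either direction, multiplies the length of a function's range by at most $t$.

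Let $f_0(x_0)$ have mean zero and satisfy $|f_0|\le1$. Put $f_i(x_i)=\mathbb E_q[f_0\mid x_i]$, and let $c_i=(\max f_i+\min f_i)/2$.

**Lemma 6.** *In this setting:*

*(a) $\sum_{i=0}^n3^i|c_i|\le4\sqrt n$.*

*(b) There are functions $H_i$ such that, with $x\sim M_i$ and $y\sim M_{i+1}$ independent in the $i$th term,*

$$\sum_{i=0}^{n-2}3^i\,\mathbb E\,|f_i(x)K_i(x,y)-H_i(y)|\le C\sqrt n .$$

*Proof.* Write $f_i=c_i+r_ig_i$, where $r_i$ is half the length of the range of $f_i$, and $g_i$ has maximum $1$ and minimum $-1$. If $r_i=0$, then $f_i=0$ and we set $g_i=0$. Let $\mu_i=\mathbb E_{M_i}g_i$, so that $c_i=-r_i\mu_i$.

The numbers $a_i=3^ir_i$ are nonincreasing and at most one. For $i<n$, define the relative loss $\lambda_i=1-a_{i+1}/a_i$, with $\lambda_i=1$ if $a_i=0$. Since $a_i\lambda_i=a_i-a_{i+1}$, Cauchy–Schwarz gives

$$\sum_{i<n}a_i\sqrt{\lambda_i}\le\Big(n\sum_{i<n}a_i^2\lambda_i\Big)^{1/2}\le\sqrt n. \tag{9}$$

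*Step 1: the signal is nearly two-valued.* We claim that for $i<n$,

$$\mathbb E_{M_i}(1-g_i^2)\le8\lambda_i,\qquad|\mu_i|\le t(1-\lambda_i)|\mu_{i+1}|+\sqrt{2\lambda_i}. \tag{10}$$

Both are trivial if $\lambda_i=1$. Otherwise, abbreviate $g=g_i$, $h=g_{i+1}$, $\lambda=\lambda_i$ and $\Psi_y=\Psi_i(\cdot,y)$. The law of $x_i$ given $x_{i+1}=y$ is $P_y=M_i\Psi_y$. Hence

$$\mathbb E_{P_y}g-\mathbb E_{P_{y'}}g=t(1-\lambda)\big(h(y)-h(y')\big).$$

Lemma 1 for the pair $P_y,P_{y'}$ gives

$$\mathbb E_\pi(\zeta-tg)^2+t^2\,\mathbb E_\pi(1-g^2)\le t^2\big(2\lambda+2-h(y)+h(y')\big). \tag{11}$$

Choose $y_\pm$ with $h(y_\pm)=\pm1$. For the pair $(y_+,y_-)$, the right side is $2\lambda t^2$. Since $\pi\ge M_i/4$ by (2), the first part of (10) follows. Since $\mathbb E_\pi\zeta=0$, we also get $|\mathbb E_\pi g|\le\sqrt{2\lambda}$. Finally,

$$\mathbb E_\pi f_i=\tfrac12\big(f_{i+1}(y_+)+f_{i+1}(y_-)\big)=c_{i+1},$$

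which rearranges to $\mu_i=t(1-\lambda)\mu_{i+1}+\mathbb E_\pi g$. This proves (10).

Let $\Sigma=\sum_{i\le n}a_i|\mu_i|=\sum_{i\le n}3^i|c_i|$. Multiply the second part of (10) by $a_i$ and sum over $i<n$. By (9), $\Sigma\le\Sigma/3+\sqrt{2n}+1$, which proves (a).

*Step 2: the potential is nearly of Ising form.* For $i\le n-2$, let $\xi_i=\sqrt{\lambda_i}+\sqrt{\lambda_{i+1}}+|\mu_{i+1}|$. We claim that

$$\mathbb E\,|K_i(x,y)-tg_i(x)g_{i+1}(y)|\le C\xi_i. \tag{12}$$

By (2) we may again assume $\lambda_i<1$. Keep the notation of Step 1, and let $\|\cdot\|$ be the norm of $L^1(M_i)$. For any pair $y,y'$,

$$(1-tg)\Psi_y-(1+tg)\Psi_{y'}=(\Psi_y+\Psi_{y'})(\zeta-tg).$$

The right side has norm $2\mathbb E_\pi|\zeta-tg|$, so (11) implies

$$\|(1-tg)\Psi_y-(1+tg)\Psi_{y'}\|\le\sqrt{2\lambda+2-h(y)+h(y')}. \tag{13}$$

Put $\rho=(\Psi_{y_+}+\Psi_{y_-})/2$, so that $\|\rho\|=1$. For the pair $(y_+,y_-)$ we have $\Psi_{y_\pm}=\rho(1\pm\zeta)$, and therefore

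$$\|\Psi_{y_\pm}-\rho(1\pm tg)\|\le\sqrt\lambda .$$

If $h(y)\ge0$, apply (13) to $(y,y_-)$. Substitute this estimate for $\Psi_{y_-}$ and divide by $1-tg\ge2/3$. The result is

$$\|\Psi_y-\rho(1+tg)\|\le C\sqrt{\lambda+1-|h(y)|}.$$

If $h(y)<0$, the pair $(y_+,y)$ gives the same estimate with $1-tg$ in place of $1+tg$. In either case, replacing $1\pm tg$ by $1+tg\,h(y)$ costs at most $1-|h(y)|$, and $1-|h(y)|\le1-h(y)^2$. Average over $y\sim M_{i+1}$, using Jensen's inequality and (10) at $i+1$:

$$\mathbb E_y\|\Psi_y-\rho\,(1+tg\,h(y))\|\le C\big(\sqrt{\lambda_i}+\sqrt{\lambda_{i+1}}\big). \tag{14}$$

Since $\mathbb E_y\Psi_y=1$, the same bound holds for $\|1-\rho(1+tg\mu_{i+1})\|$. Thus $\|\rho-1\|\le C\xi_i$, and replacing $\rho$ by $1$ in (14) proves (12).

*Step 3: summation.* Take $H_i=tr_ig_{i+1}$. With $g=g_i(x)$ and $h=g_{i+1}(y)$,

$$f_iK_i-H_i=r_i\big[g(K_i-tgh)-t(1-g^2)h-\mu_iK_i\big].$$

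By (2), (10) and (12), the $i$th term in (b) is at most $Ca_i\xi_i$. Furthermore,

$$a_i\xi_i\le a_i\sqrt{\lambda_i}+a_{i+1}\sqrt{\lambda_{i+1}}+a_{i+1}|\mu_{i+1}|+2(a_i-a_{i+1}).$$

Summing and using (9) and part (a) proves (b). □

## 6 EXAMPLES

Both examples consist of a path rooted at $v=0$, with strength $1/3$ on each edge, together with weak edges that create cycles. Both satisfy (3) with $\alpha=8/9$, so every admissible model has a unique, globally attracting fixed point.

We use two elementary estimates. First, suppose $y_i,h_i\in[0,1]$ satisfy $y_i\ge(y_{i+1}/3)\oplus h_i$ for $0\le i\le n$, with $y_{n+1}=0$ and $\sum_ih_i\le1/2$. Since $a\oplus h\ge(1-h)(a+h)$,

$$y_0\ge\prod_i(1-h_i)\sum_i3^{-i}h_i\ge\frac12\sum_i3^{-i}h_i. \tag{15}$$

Second, suppose $p\propto q\prod_i(1+U_i)$, with $s=\sum_i\max|U_i|\le1/2$. The normalizing constant is at least $1/2$. The terms of degree at least two in the product total at most $e^s-1-s\le s^2$ in absolute value. So if $\mathbb E_qf_0=0$ and $|f_0|\le1$, then

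$$|\mathbb E_pf_0|\le2\sum_i|\mathbb E_q[f_0U_i]|+2s^2. \tag{16}$$

Below, $q$ is the chain formed by the factors of (1) along the path. We take $f_0=\mathbf 1_A-M_0(A)$, with $A$ chosen so that $\mathbb E_pf_0=\|p_0-M_0\|_{\rm TV}$.

### 6.1 BINARY VARIABLES

Let $N\ge2$ and $\eta=9^{-N-3}$. Take the path $0,1,\dots,N$. At each node $i$, attach a triangle using two new nodes. Give all three of its edges strength $s_i$, where $s_i^3=3^i\eta$. Then $s_i\le1/9$, the maximum degree is four, and $L=N+3$.

**Theorem 7.** *On this graph, $\log(1/\varepsilon_0)=O(N)$ and*

$$\mathrm{Err}_2\le C\varepsilon_0/\sqrt N,\qquad\mathrm{Err}\ge\varepsilon_0/8.$$

*The second bound is witnessed by a model with at most four states per variable.*

*Proof.* A cycle-induced leaf follows the path to some $i$ and then goes around its triangle in one of two directions. Each such leaf has weight $\eta$. Lemma 3 and (15) give

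$$(N+1)\eta/2\le\varepsilon_0\le2(N+1)\eta .$$

For the lower bound on $\mathrm{Err}$, let path node $i$ carry two signs $(\sigma_i',\sigma_i'')$, and write $\sigma_i=\sigma_i'\sigma_i''$. Use constant node potentials and path potentials $1+\sigma_i\sigma_{i+1}/3$. Let the other two nodes of triangle $i$ carry signs $y,y'$, and give its edges the potentials

$$1+s_i\sigma_i'y,\qquad1+s_iyy',\qquad1+s_iy'\sigma_i''.$$

All potentials have constant row and column sums, so BP's beliefs are uniform. Summing out $y,y'$, however, leaves a factor proportional to $1+s_i^3\sigma_i$. The $\sigma_i$ therefore form an Ising chain with positive fields. Its root mean is $\mathbb E_p\sigma_0=y_0$, where $y_i=(y_{i+1}/3)\oplus s_i^3$ and $y_{N+1}=0$. By (15), the error is at least $y_0/2\ge(N+1)\eta/4\ge\varepsilon_0/8$.

For the upper bound, take any admissible binary model in the form (1). Sum out the two extra nodes of triangle $i$. Since its three kernels $K$ are centered, this leaves $1+U_i(x_i)$, where $U_i$ is the average of their product. By (2), $|U_i|\le729\cdot3^i\eta$. Hence $s\le\frac32\,3^{-N}\le\frac12$ and $s^2\le C\eta$.

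For binary variables, each kernel has the form $\tau zz'$. Thus $U_i=T_iz_i^2$, where $T_i=\mathbb E_{M_i}U_i$. If $f_i\ne0$, then $g_i$ takes the values $\pm1$, and $z_i^2=(g_i-\mu_i)^2/(1-\mu_i^2)$. Using $\mathbb E(g_i-\mu_i)^3=-2\mu_i(1-\mu_i^2)$, we find

$$\mathbb E_q[f_0U_i]=T_i\,\mathbb E_{M_i}[f_iz_i^2]=-2T_ir_i\mu_i=2T_ic_i .$$

The two ends are also equal if $f_i=0$. Lemma 6(a) and (16) bound the error by $C\eta\sqrt N\le C\varepsilon_0/\sqrt N$. □

A binary node creates error on a cycle only if its belief is biased, and that bias weakens the signal passing through it. A four-state node avoids this conflict by presenting different signs to the two ends of the cycle.

### 6.2 MULTINOMIAL VARIABLES

To restore the conflict for all alphabets, we make the cycles run along the path itself. Let $N\ge2$ and $\eta=9^{-N}$. Take the path $0,1,\dots,2N$. For $0\le i<N$, add a rung between $i$ and $2N-i$, of strength $3^{-i}\eta$. The resulting ladder has $2N+1$ nodes and maximum degree three.

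**Theorem 8.** *On this graph, $L\le2N+1$ and $\log(1/\varepsilon_0)=O(N)$. With no restriction on the sizes of the finite alphabets,*

$$\mathrm{Err}\le C\varepsilon_0/\sqrt N .$$

*Proof.* In (4), keep only the walks that follow the path to $2N-i$ and return to $i$ by the rung. Each of these $N$ leaves has weight $\eta^2$. By (15),

$$\varepsilon_0\ge N\eta^2/2. \tag{17}$$

Now take any admissible model in the form (1), and let $U_i(x_i,x_{2N-i})$ be the centered kernel on rung $i$. By (2), $|U_i|\le9\cdot3^{-i}\eta$. Hence $s\le14\eta\le1/2$.

Define

$$k_i(x,y)=\mathbb E_q\big[U_i(x,x_{2N-i})\mid x_{i+1}=y\big].$$

Because $U_i$ is centered, $k_i$ is centered under $M_i$ and $M_{i+1}$. For fixed $x$, the function $k_i(x,\cdot)$ arises from $U_i(x,\cdot)$ by conditional expectation across $2N-2i-1$ path edges. A function of mean zero is bounded by the length of its range, so

$$|k_i|\le18\cdot3^{-i}\eta\cdot3^{-(2N-2i-1)}=54\cdot3^i\eta^2 .$$

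Let $x\sim M_i$ and $y\sim M_{i+1}$ be independent. By the Markov property,

$$\begin{aligned}\mathbb E_q[f_0U_i]&=\mathbb E\big[f_i(x)\,(1+K_i(x,y))\,k_i(x,y)\big]\\&=\mathbb E\big[\big(f_i(x)K_i(x,y)-H_i(y)\big)\,k_i(x,y)\big].\end{aligned}$$

The second equality holds because $k_i$ is orthogonal to every function of $x$ alone or of $y$ alone. Lemma 6(b), with $n=2N$, gives

$$\sum_{i<N}|\mathbb E_q[f_0U_i]|\le C\eta^2\sqrt N .$$

By (16), the error is at most $C\eta^2\sqrt N$. Comparing with (17) completes the proof. □

Together, Theorems 5 and 8 show that the largest value of $\varepsilon_0/\mathrm{Err}$ over instances of depth at most $L$ is $\Theta(\sqrt L)$. Over graphs with at most $n$ nodes it is $\Theta(\sqrt n)$. Theorems 2, 5 and 7 give the same orders for $\mathrm{Err}/\mathrm{Err}_2$. Since both examples satisfy (3) with $\alpha=8/9$, the order $\sqrt{\log(1/\varepsilon_0)}$ in Theorem 5(b) is also optimal at that rate.

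## 7 COMPARISONS

Most work on the accuracy of BP concerns upper bounds. Wainwright et al. (2003) use spanning trees, Mooij and Kappen (2008) propagate boxes of measures, and Shi et al. (2010) refine the message error analysis behind Theorem 2. Cluster expansions give further guarantees when loop contributions decay (Midha et al., 2026). Methods that inspect the full potentials can be much sharper than Theorem 2 on a particular model. Theorem 5 concerns the actual error, so it limits the worst case of any such guarantee at given strengths.

Exact expressions for the error are also known. Weiss (2000) treats a single cycle, and Watanabe and Fukumizu (2009) express a binary marginal as a ratio of two loop series. Sudderth et al. (2007) use positivity of the loop terms to bound the partition function. For marginals, positivity gives the sign of the error. It does not directly give its size, because the denominator can be exponentially large. Inequality (6) controls that denominator one edge at a time. We know of no earlier lower bound that tracks the SAW recursion on arbitrary graphs, or of an earlier determination of the largest gap.

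For multinomial variables, Liu et al. (2024) exhibit obstacles to an exact analogue of Weitz's reduction, and Li and Yang (2026) derive spatial mixing and counting algorithms from strengths and the growth of self-avoiding walks. Those results concern true marginals. Theorem 7 separates binary from multinomial models in the error of BP itself, and Theorems 2 and 5 show that no larger order of separation is possible.

## 8 CONCLUSIONS AND FUTURE DIRECTIONS

For positive pairwise models, the SAW recursion determines the worst-case total variation error of BP on every graph to within a factor $O(\sqrt L)$, and this order is attained. Under contraction at a fixed rate, an analysis based only on strengths can gain at most a factor $O(\sqrt{\log(2/\varepsilon_0)})$. Larger gains require more information about the model.

Several questions remain. The ladder shows that an improvement of order $\sqrt L$ is sometimes available, and it would be useful to have a recursion that computes $\mathrm{Err}$ within a constant factor on every graph. Our dynamic range statement covers only $\delta_0\le3$, and we do not know whether $\log\delta_0$ remains tight to within $O(\sqrt L)$ when it is large. Finally, we have not treated potentials involving more than two variables.
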